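\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Flux Comparison and Entropy Decay\\
for Finite-State Schr\"odinger Bridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the logarithmic flow of terminal potentials for a finite-state
Schr\"odinger bridge with positive data. Benabdallah and Dlala proved that
this flow exists globally and converges to the Schr\"odinger potential, and
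that the relative entropy of its terminal marginal decays exponentially.

We give a short proof of these results that needs no Poincar\'e inequality,
no entropy--variance comparison, and no compactness of sublevel sets. Its
main step is one application of $\log u\ge 1-1/u$: between any two states,
the flow moves at least as much mass as a linear relaxation toward the
target, and in the same direction. This gives exponential decay of all
differentiable convex divergences at one explicit rate. The quadratic case
shows that the trajectory has finite length, which yields global existence,
convergence, and the existence of the Schr\"odinger potential together.
\end{abstract}

\section{Introduction}\label{sec:intro}

Among all evolutions joining two given distributions, the Schr\"odinger
bridge is the one closest in relative entropy to a reference Markov process
\cite{leonard}. On a finite state space, finding it amounts to scaling a
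positive matrix to prescribed row and column sums \cite{sinkhorn,csiszar}.
This paper concerns the long-time behavior of a continuous-time scaling
procedure.

Let $S$ be a finite set, let $K$ be a stochastic matrix on $S$, and let
$\mu,\nu$ be probability vectors. Our standing assumption is
\[
K(x,y)>0\quad(x,y\in S),\qquad
\mu_*:=\min_S\mu>0,\qquad \nu_*:=\min_S\nu>0 .
\]
In the bridge problem $K=e^Q$ for a Markov generator $Q$; this matters only
in Corollary~\ref{cor:paths}. The static problem is to minimize
$\KL(\pi\|\mu K)$ over the set $\Pi(\mu,\nu)$ of couplings of $\mu$ and
$\nu$, where $(\mu K)(x,y)=\mu(x)K(x,y)$. Following the notation of
\cite{BD}, attach to a potential $g\in\mathbb R^S$ the quantities
\begin{gather*}
Z_g(x)=\sum_z K(x,z)e^{g(z)},\qquad
p_g(y|x)=\frac{K(x,y)e^{g(y)}}{Z_g(x)},\\
\pi_g(x,y)=\mu(x)p_g(y|x),\qquad
m_g(y)=\sum_x\pi_g(x,y),\qquad r_g=\frac{m_g}{\nu},
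\end{gather*}
and the semi-dual functional $\mathcal J(g)=\E_\mu[\log Z_g]-\E_\nu[g]$.
A Schr\"odinger potential is a solution of $m_g=\nu$. The potential flow on
$\mathcal H=\{g:\E_\nu[g]=0\}$ is
\begin{equation}\label{eq:flow}
\dot g_t=-\log r_{g_t}+\E_\nu[\log r_{g_t}]\,\mathbf 1,
\qquad g_0\in\mathcal H .
\end{equation}
We abbreviate $m_t=m_{g_t}$ and $r_t=r_{g_t}$.

Up to the choice of gauge, \eqref{eq:flow} is the Sinkhorn flow of Karimi,
Hsieh, and Krause \cite{KHK}, who obtained $\KL(m_t\|\nu)=O(1/t)$. Srinivasan
and Slotine \cite{SS} described its nonlocal gradient structure on
$\mathbb R^d$ and tied exponential decay to a logarithmic Sobolev
inequality. In the present setting, Benabdallah and Dlala
\cite[Theorems 3.1 and 5.3]{BD} proved that \eqref{eq:flow} has a global
solution, that this solution tends to the unique Schr\"odinger potential in
$\mathcal H$, and that
\begin{equation}\label{eq:BD}
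\KL(m_t\|\nu)\le e^{-\omega t}\,\KL(m_0\|\nu),\qquad t\ge0,
\end{equation}
with a rate $\omega>0$ that depends on $g_0$ only through the sublevel set
\[
\mathcal C_{g_0}=\{g\in\mathcal H:\mathcal J(g)\le\mathcal J(g_0)\}.
\]

Their proof, the only one we know of, has four stages. Coercivity and strict
convexity of $\mathcal J$ produce the Schr\"odinger potential and make
$\mathcal C_{g_0}$ compact. Integrability and uniform continuity of the
dissipation, followed by a study of accumulation points, give convergence.
Continuity of a lowest eigenvalue on $\mathcal C_{g_0}$ gives a uniform
Poincar\'e inequality. Finally, the entropy is compared with the variance of
$\log r_g$.

We keep the two differentiation identities of \cite{BD}, rederived in
Section~\ref{sec:identities}, and dispense with these four stages. Instead we
compare the motion of $m_t$, one pair of states at a time, with the linear
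relaxation $\dot m=\eps(\nu-m)$. The comparison makes no reference to a
particular entropy, so it applies to
\[
D_\Phi(m\|\nu)=\E_\nu[\Phi(m/\nu)]
\]
for every convex $\Phi\in C^1(0,\infty)$ with $\Phi(1)=0$. We call such a
$\Phi$ \emph{admissible}. The choice $\Phi(u)=u\log u$ gives the relative
entropy.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the convergence and relaxation theorems of \cite{BD} from a
pointwise bound on $p_g$ (Lemma~\ref{lem:lower}) and a pointwise bound on
fluxes (Lemma~\ref{lem:flux}). Beyond calculus and nonnegativity of relative
entropy, we use only local existence, uniqueness, and continuation for
smooth ordinary differential equations.
\item The same proof gives an explicit rate, extends \eqref{eq:BD} to every
admissible $\Phi$, and shows that the potentials converge exponentially.
\item As a by-product, we obtain a second rate that involves only the ratios
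between rows of $K$ and the minimum of $m_0/\nu$.
\end{enumerate}

Sections~\ref{sec:static} and~\ref{sec:flux} contain the lemmas, and
Section~\ref{sec:main} proves the theorem. Section~\ref{sec:rates} discusses
the rate and recovers the form given to it in \cite{BD}.

\section{Semi-Duality and Positivity of the Tilted Kernel}\label{sec:static}

We need two static facts. Both come from the computation behind Csisz\'ar's
Pythagorean identity for entropy projections \cite{csiszar}. Since
$\log\bigl(K(x,y)/p_g(y|x)\bigr)=\log Z_g(x)-g(y)$,
\begin{equation}\label{eq:J}
\mathcal J(g)=\sum_{x,y}\pi(x,y)\log\frac{K(x,y)}{p_g(y|x)}
\qquad\text{for every }\pi\in\Pi(\mu,\nu).
\end{equation}

\subsection{A lower bound on sublevel sets}

Given $g_0\in\mathcal H$, put
\begin{equation}\label{eq:eps}
L=\mathcal J(g_0)-\sum_{x,y}\mu(x)\nu(y)\log K(x,y),
\qquad
\eps=\exp\Bigl(-\frac{L}{\mu_*\nu_*}\Bigr)>0 .
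\end{equation}

\begin{lemma}\label{lem:lower}
If $g\in\mathcal C_{g_0}$, then $p_g(y|x)\ge\eps$ for all $x,y\in S$. In
particular, $\eps\le1$ and $r_g\ge m_g\ge\eps$.
\end{lemma}

\begin{proof}
With $\pi=\mu\otimes\nu$, identity \eqref{eq:J} gives
\[
\sum_{x,y}\mu(x)\nu(y)\log\frac1{p_g(y|x)}\le L .
\]
All terms are nonnegative, so each of them is at most $L$.
\end{proof}

\subsection{Uniqueness of the potential}

\begin{lemma}\label{lem:unique}
If $m_g=\nu$, then $\pi_g$ is the unique minimizer of the static problem. At
most one $g\in\mathcal H$ satisfies $m_g=\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:J}, $\KL(\pi\|\mu K)=\KL(\pi\|\pi_g)-\mathcal J(g)$ for
$\pi\in\Pi(\mu,\nu)$. If $m_g=\nu$, then $\pi_g\in\Pi(\mu,\nu)$, and the
first claim follows. Two Schr\"odinger potentials $g,g'$ therefore have
$p_g=p_{g'}$. This makes $g-g'$ constant, and the only constant in
$\mathcal H$ is zero.
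\end{proof}

\section{Flux Comparison for the Onsager Dynamics}\label{sec:flux}

We now write the marginal dynamics as an exchange of mass between pairs of
states and bound each exchange from below. Two familiar ideas enter.
Differences of logarithms are converted into differences of densities, as
they are through the logarithmic mean in discrete gradient-flow theory
\cite{maas,mielke}. Entropy is then bounded by a covariance, as in the
modified logarithmic Sobolev inequality for the complete graph \cite{BT}.

\subsection{Evolution identities}\label{sec:identities}

The vector field in \eqref{eq:flow} is smooth and takes values in
$\mathcal H$. There is thus a unique maximal solution
$(g_t)_{0\le t<T}$ in $\mathcal H$. Differentiating the definition of
$\mathcal J$ gives $\nabla\mathcal J(g)=m_g-\nu$, whose entries sum to zero.
Hence
\begin{equation}\label{eq:dJ}
\frac{d}{dt}\mathcal J(g_t)
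=-\sum_y\bigl(m_t(y)-\nu(y)\bigr)\log r_t(y)
=-\KL(m_t\|\nu)-\KL(\nu\|m_t)\le0 .
\end{equation}
Next, the quotient rule gives
\[
\frac{d}{dt}p_{g_t}(y|x)
=\sum_z p_{g_t}(y|x)\,p_{g_t}(z|x)\bigl(\dot g_t(y)-\dot g_t(z)\bigr).
\]
Averaging in $x$ and inserting \eqref{eq:flow}, we find
\begin{equation}\label{eq:marginal}
\dot m_t(y)=-\sum_z j_{g_t}(y,z),
\end{equation}
where the flux from $y$ to $z$ is
\[
j_g(y,z)=A_g(y,z)\log\frac{r_g(y)}{r_g(z)},
\qquad
A_g(y,z)=\sum_x\mu(x)\,p_g(y|x)\,p_g(z|x).
\]
Equation \eqref{eq:marginal} is the Schr\"odinger Bridge Onsager Flow of
\cite{BD}. Multiply it by $\Phi'(r_t(y))$ and sum over $y$. Because $j_g$ is
antisymmetric, the result is
\begin{equation}\label{eq:dD}
\frac{d}{dt}D_\Phi(m_t\|\nu)=-\mathcal I_\Phi(g_t),
\end{equation}
with
\[
\mathcal I_\Phi(g)=\sum_{(y,z):\,r_g(y)>r_g(z)}
j_g(y,z)\bigl(\Phi'(r_g(y))-\Phi'(r_g(z))\bigr).
\]

\subsection{Comparison with linear relaxation}

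The equation $\dot m=c(\nu-m)$ also has the form \eqref{eq:marginal}, with
flux $c\,\nu(y)\nu(z)(r(y)-r(z))$ and $r=m/\nu$. A Doeblin-type lower bound
on $p_g$ forces $j_g$ to dominate this flux.

\begin{lemma}\label{lem:flux}
Suppose that $c>0$ and $p_g(z|x)\ge c\,\nu(z)$ for all $x,z\in S$. Then
$\mathcal I_\Phi(g)\ge c\,D_\Phi(m_g\|\nu)$ for every admissible $\Phi$.
\end{lemma}

\begin{proof}
Write $r=r_g$. The hypothesis gives $A_g(y,z)\ge c\,m_g(y)\nu(z)$. If
$r(y)>r(z)$, then $\log u\ge1-1/u$ yields
\[
j_g(y,z)\ \ge\ c\,m_g(y)\nu(z)\Bigl(1-\frac{r(z)}{r(y)}\Bigr)
=c\,\nu(y)\nu(z)\bigl(r(y)-r(z)\bigr).
\]
Multiply by $\Phi'(r(y))-\Phi'(r(z))\ge0$ and sum over these pairs:
\[
\mathcal I_\Phi(g)\ \ge\ c\,\Cov_\nu\bigl(r,\Phi'(r)\bigr)
=c\,\E_\nu\bigl[(r-1)\Phi'(r)\bigr]\ \ge\ c\,\E_\nu[\Phi(r)].
\]
The equality uses $\E_\nu[r]=1$, and the last step is the tangent-line
inequality $0=\Phi(1)\ge\Phi(r)+(1-r)\Phi'(r)$.
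\end{proof}

\section{Exponential Relaxation and Global Convergence}\label{sec:main}

We reverse the order of \cite{BD} and prove the decay estimate first, on the
maximal interval of existence. The qualitative statements then follow from
it. Below, $\|\cdot\|$ is the norm of $L^2(\nu)$.

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $g_0\in\mathcal H$, and define $\eps>0$ by \eqref{eq:eps}, so that $\eps$
depends on $g_0$ only through $\mathcal J(g_0)$.
\begin{enumerate}
\item[(i)] The flow \eqref{eq:flow} has a unique solution
$(g_t)_{t\ge0}$. It stays in $\mathcal H$ and satisfies the dissipation
identity \eqref{eq:dJ}.
\item[(ii)] For every admissible $\Phi$ and all $t\ge0$,
\begin{equation}\label{eq:decay}
D_\Phi(m_t\|\nu)\le e^{-\eps t}D_\Phi(m_0\|\nu).
\end{equation}
In particular, $\KL(m_t\|\nu)\le e^{-\eps t}\KL(m_0\|\nu)$, and
$m_t\to\nu$.
\item[(iii)] Exactly one $g^\star\in\mathcal H$ satisfies
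$m_{g^\star}=\nu$, and
\[
\|g_t-g^\star\|\le 2\eps^{-2}\,\|r_0-1\|\,e^{-\eps t/2},\qquad t\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:dJ}, $g_t\in\mathcal C_{g_0}$ for $t<T$. Lemma~\ref{lem:lower}
then gives $p_{g_t}(z|x)\ge\eps\ge\eps\,\nu(z)$. By \eqref{eq:dD} and
Lemma~\ref{lem:flux}, the function $e^{\eps t}D_\Phi(m_t\|\nu)$ is
nonincreasing, which proves \eqref{eq:decay} on $[0,T)$.

Take $\Phi(u)=(u-1)^2$, for which $D_\Phi(m_t\|\nu)=\|r_t-1\|^2$. Subtracting
the $\nu$-mean does not increase the norm, and the logarithm is
$\eps^{-1}$-Lipschitz on $[\eps,\infty)$, an interval containing $1$ and the
values of $r_t$. Therefore
\begin{equation}\label{eq:speed}
\|\dot g_t\|\le\|\log r_t\|\le\eps^{-1}\|r_t-1\|
\le\eps^{-1}\|r_0-1\|\,e^{-\eps t/2}.
\end{equation}
The trajectory has finite length. Consequently $T=\infty$, and $g_t$ has a
limit $g^\star\in\mathcal H$. Since $r_t\to1$, continuity gives
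$m_{g^\star}=\nu$, and Lemma~\ref{lem:unique} gives uniqueness. Integrating
\eqref{eq:speed} over $[t,\infty)$ proves the bound in (iii).
\end{proof}

\subsection{Couplings and path measures}

The convergence of bridges in \cite[Corollary 3.2]{BD} now comes with a
rate. Suppose that $K=e^Q$, and let $\mathbf R_\mu$ be the law on $[0,1]$ of
the chain with generator $Q$ and initial law $\mu$. Set
\[
\mathbf P^g=\sum_{x,y}\pi_g(x,y)\,\mathbf R_\mu(\,\cdot\mid X_0=x,X_1=y).
\]

\begin{corollary}\label{cor:paths}
The measure $\mathbf P^{g^\star}$ is the unique minimizer of
$\KL(\,\cdot\,\|\mathbf R_\mu)$ among path laws with endpoint marginals
$\mu,\nu$, and
\[
\|\mathbf P^{g_t}-\mathbf P^{g^\star}\|_{\TV}
=\|\pi_{g_t}-\pi_{g^\star}\|_{\TV}=O(e^{-\eps t/2}).
\]
\end{corollary}

\begin{proof}
The density of $\mathbf P^g$ with respect to $\mathbf R_\mu$ is
$e^{g(X_1)}/Z_g(X_0)$. Every $\mathbf P$ with endpoint marginals $\mu,\nu$
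thus satisfies
$\KL(\mathbf P\|\mathbf R_\mu)
=\KL(\mathbf P\|\mathbf P^{g^\star})-\mathcal J(g^\star)$,
which proves the first claim. The two distances agree because the densities
depend only on the endpoints. The rate follows from
Theorem~\ref{thm:main}(iii) and the smoothness of $g\mapsto\pi_g$.
\end{proof}

\section{Dependence of the Rate on the Data}\label{sec:rates}

The constant $\eps$ was chosen to keep the proof short, and it can be very
small. We record two other rates. Neither is needed for
Theorem~\ref{thm:main}.

\subsection{The rate as a quotient}

In \cite[Theorem 5.3]{BD} the rate is written as $\lambda/C$, where
$\lambda,C>0$ are constants such that, for all $g\in\mathcal C_{g_0}$ and
$f\in\mathbb R^S$,
\begin{equation}\label{eq:pair}
\mathcal E_g(f)\ge\lambda\Var_\nu(f),\qquad
\KL(m_g\|\nu)\le C\Var_\nu(\log r_g).
\end{equation}
Here
\[
\mathcal E_g(f)=\frac12\sum_{y,z}A_g(y,z)\bigl(f(y)-f(z)\bigr)^2
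=\sum_x\mu(x)\Var_{p_g(\cdot|x)}(f).
\]
The best such quotient may exceed $\eps$. For completeness we check that
this formulation is also covered.

\begin{corollary}\label{cor:quotient}
The pair $\lambda=\eps$, $C=1/\nu_*$ satisfies \eqref{eq:pair}. For every
pair satisfying \eqref{eq:pair}, estimate \eqref{eq:BD} holds with
$\omega=\max\{\eps,\lambda/C\}$.
\end{corollary}

\begin{proof}
Since $\Var_p(f)=\min_s\E_p[(f-s)^2]$, the bound $p_g(\cdot|x)\ge\eps\nu$
allows $\lambda=\eps$. Let $r=r_g$. For $r(y)>r(z)$ we have
$r(y)-r(z)\le r(y)\log\bigl(r(y)/r(z)\bigr)$ and $r(y)\le1/\nu_*$. Summing
over pairs as in Lemma~\ref{lem:flux} gives
\[
\KL(m_g\|\nu)\le\Cov_\nu(r,\log r)\le\nu_*^{-1}\Var_\nu(\log r).
\]
Finally, for $\Phi(u)=u\log u$ we have
$\mathcal I_\Phi(g)=\mathcal E_g(\log r_g)$. This is at least
$\eps\KL(m_g\|\nu)$ by Lemma~\ref{lem:flux} and, as in \cite{BD}, at least
$(\lambda/C)\KL(m_g\|\nu)$ by \eqref{eq:pair}. Now integrate \eqref{eq:dD}.
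\end{proof}

\subsection{A rate in terms of the initial marginal}

When all rows of $K$ coincide, \eqref{eq:marginal} is the birth--death, or
Fisher--Rao, flow of the relative entropy. That flow converges exponentially
under a lower bound on the initial density ratio \cite{LLN,LSW}. A rate of
this type holds for general $K$. The comparison between rows used to prove
it is standard in the analysis of Sinkhorn's iteration; see \cite{FL,ADM}.

\begin{corollary}\label{cor:ratio}
Let $\kappa=\min_{x,x',y}K(x,y)/K(x',y)$ and $a=\min_S r_0$. For every
admissible $\Phi$,
\[
D_\Phi(m_t\|\nu)\le e^{-\kappa^2at}D_\Phi(m_0\|\nu),\qquad t\ge0 .
\]
\end{corollary}

\begin{proof}
As $a\le1$, the function $u\mapsto(\max\{a-u,0\})^2$ is admissible. Its
divergence vanishes at time $0$, hence at all times by \eqref{eq:decay}.
Thus $r_t\ge a$. From $K(x,z)\ge\kappa K(x',z)$ and
$Z_g(x')\ge\kappa Z_g(x)$ we get $p_g(z|x)\ge\kappa^2p_g(z|x')$. Averaging
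over $x'$ with respect to $\mu$ gives
\[
p_{g_t}(z|x)\ge\kappa^2m_t(z)\ge\kappa^2a\,\nu(z).
\]
Apply Lemma~\ref{lem:flux} with $c=\kappa^2a$ and integrate \eqref{eq:dD}.
\end{proof}

Estimate \eqref{eq:decay} and Corollary~\ref{cor:ratio} are continuous-time
counterparts of a result of Akyildiz, Del Moral, and M\'iguez
\cite[Theorem 2.2]{ADM}. For bounded costs, they obtain geometric decay of
all $\Phi$-entropies along the discrete Sinkhorn iteration from contraction
coefficients of Markov kernels.

\begin{remark}
If $|S|\ge2$, no single $\omega>0$ makes \eqref{eq:BD} true for all $g_0$.
Fix $y_0\in S$, take $g_0=n(\mathbf 1_{\{y_0\}}-\nu(y_0)\mathbf 1)$, and let
$n\to\infty$. For $y\ne y_0$, the mass $m_0(y)$ is of exact order $e^{-n}$.
Hence $\log r_0=O(n)$, and
$A_{g_0}(y,z)\le\min\{m_0(y),m_0(z)\}=O(e^{-n})$ for $y\ne z$. The initial
entropy dissipation is therefore $O(n^2e^{-n})$, whereas
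$\KL(m_0\|\nu)\to-\log\nu(y_0)>0$. For the Fisher--Rao flow this failure of
a global entropy inequality is known \cite{CCHHW}.
\end{remark}

\section{Conclusion and Perspectives}

Convergence and exponential relaxation of the potential flow follow from two
observations. The semi-dual functional is a cross-entropy up to a constant,
so its decrease keeps the tilted kernel away from zero. Under such a lower
bound, the marginal fluxes dominate those of a linear relaxation.

Both observations rely on the positivity of all entries of $K$, and the
explicit rates deteriorate for nearly sparse kernels. The question raised in
\cite{BD} of estimating the rate through the spectral gap of $Q$ is not
settled here. One possible approach is to compare the fluxes with those of a
sparse reversible chain in place of the complete graph.

\end{document}
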